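# The error of posterior predictive evaluation, to within one nat

Claude

*Autonomous unpublished manuscript*

## Abstract

The log predictive posterior density is usually estimated by the logarithm of an average of $K$ likelihood values. Agrawal and Domke computed the signal-to-noise ratio (SNR) of this average, but the SNR does not determine the error of its logarithm. We determine the mean error in every model and for every $K$, both to within $1-1/K$ nats and to within a universal factor. No moment assumption is needed, and the constant $1-1/K$ is optimal. The leading term is the smallest KL divergence to the updated posterior that can be reached by selecting one of the $K$ samples. The SNR controls the remainder. We also describe the error of a single run and give a formula for log-concave models. Finally, we show that the gap of the importance weighted ELBO is always within one nat of the divergence of the resampled distribution.

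## 1 Introduction

Bayesian models and inference methods are often compared on held-out data. Let $q_{\mathcal D}(z)$ be an exact or approximate posterior given training data $\mathcal D$. The predictive posterior density (PPD) of test data $\mathcal D^*$ and its usual estimator are

$$\mathrm{PPD}=\int p(\mathcal D^*|z)\,q_{\mathcal D}(z)\,dz,\qquad R_K=\frac1K\sum_{k=1}^K p(\mathcal D^*|z_k),\qquad z_k\overset{\text{iid}}{\sim}q_{\mathcal D}.$$

The number reported is $\log R_K$, so the quantity of interest is the mean evaluation error

$$G_K=\log \mathrm{PPD}-\mathbb E\log R_K\in[0,\infty].$$

Agrawal and Domke [1] observed that $G_K$ can be hundreds of nats and studied it through the SNR. Write $V(\mathcal D)=\log\int p(\mathcal D|z)p(z)\,dz$, and let $+$ denote multiset addition. Their main theorem says that under exact inference

$$\mathrm{SNR}(R_K)^{-2}=\frac{e^{2\delta}-1}{K},\qquad \delta=\frac{V(\mathcal D)+V(\mathcal D+2\mathcal D^*)}2-V(\mathcal D+\mathcal D^*).\tag{1}$$

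This is linked to the error by a limit. For a fixed model satisfying moment conditions, $KG_K\to(e^{2\delta}-1)/2$ as $K\to\infty$ [2, 3].

At a fixed $K$ there is no such link. As an example, let the test likelihood be $e^{-N}$ on a set of posterior mass $\varepsilon$, and $1$ elsewhere. Then $\delta=O(\varepsilon)$ for every $N$, while $G_K\to\infty$ as $N\to\infty$. Sample-size results [4, 5] say when an accurate estimate becomes possible, but they do not give the size of the error before that point. This leaves two questions. How large is the error for a given model and a given $K$? What part of it does the SNR explain?

Our first contribution (Section 2) answers both under exact inference. Theorem 1 bounds $G_K$ above and below by two divergences, and the bounds agree to within one nat and to within a factor of 26. Proposition 2 treats the error of a single run. Theorem 3 expresses the error through $V$ in log-concave models. We know of no earlier matching bounds on $G_K$ that hold for all models and all sample sizes.

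Our second contribution (Section 3) extends these results to approximate inference.

Our last contribution (Section 4) concerns learned importance sampling. We identify what the importance weighted ELBO optimizes at a finite sample size, and we bound the slack term of Domke and Sheldon [3] by one nat.

## 2 Analysis with exact inference

In this section $p(z,\mathcal D)=p(z)\prod_{y\in\mathcal D}p(y|z)$, and

$$q=p(z|\mathcal D),\qquad \pi=p(z|\mathcal D+\mathcal D^*),\qquad L(z)=p(\mathcal D^*|z).$$

We assume throughout that $\mathrm{PPD}<\infty$ and that $L>0$ almost surely. (If $q(L=0)>0$, then $G_K=\infty$ for all $K$.) Since $G_1=\mathrm{KL}(q\|\pi)$, we take $K\ge2$. Let $z_{\max}$ be a sample with the largest $L$.

A *selection rule* looks at $z_1,\dots,z_K$ and returns one of them, possibly at random. If all samples fall in a set $A$, so does the output. The law of the output therefore lies in

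$$\mathcal S_K=\{s:\ s(A)\ge q(A)^K\text{ for all measurable }A\}.$$

Let $\Lambda(u)$ be the $\pi$-mass of the fraction $u$ of $q$ with the lowest test likelihood (Definition 8). Let $c$ be the least concave function on $[0,1]$ with $c(\Lambda(u))\ge u^K$ for all $u$, and let $c'$ be its left derivative.

**Theorem 1.** *In any model and for any $K\ge2$,*

$$\max\{\beta_K,\tau_K\}\ \le\ G_K\ \le\ \beta_K+\min\Big\{1-\frac1K,\ \ 25\,\tau_K,\ \ \tau_K+288\,\tau_K^2\log_+\frac1{\tau_K}\Big\}\tag{2}$$

*for*

$$\tau_K=K\cdot\mathrm{KL}\Big(q\,\Big\|\,\tfrac{K-1}{K}q+\tfrac1K\pi\Big)\ \le\ \frac{e^{2\delta}-1}{2(K-1)}\tag{3}$$

*and*

$$\beta_K=\min_{s\in\mathcal S_K}\mathrm{KL}(s\|\pi)=\sup_f\Big\{\mathbb E f(L(z_{\max}))-\log\mathbb E_\pi e^{f(L)}\Big\}=\int_0^1c'(x)\log c'(x)\,dx.\tag{4}$$

*The supremum is over bounded nonincreasing $f$. The minimum is attained by a selection rule.*

A proof sketch and a full proof are in Appendix B. Appendix C shows that $1-1/K$ cannot be lowered for any $K$, and that the order $\tau_K^2\log(1/\tau_K)$ cannot be improved.

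The first form in eq. (4) says that the error is large exactly when no way of picking one of the samples resembles a draw from $p(z|\mathcal D+\mathcal D^*)$. The second form gives a lower bound on the error from each $f$. The third reduces the computation to one dimension.

Eq. (2) has three consequences.

1. $\beta_K$ gives the error to within one nat, however large the error is.
2. $\max\{\beta_K,\tau_K\}$ gives the error to within a factor of 26, however small the error is. This holds even if $R_K$ has infinite variance.
3. The SNR controls the remainder $G_K-\beta_K$. By eq. (1), the right side of eq. (3) is $\frac12\mathrm{SNR}(R_{K-1})^{-2}$. So $G_K-\beta_K\le(\frac12+o(1))\,\mathrm{SNR}(R_{K-1})^{-2}$ as the SNR grows, uniformly over models and $K$.

The same function $c$ describes the error of each run.

**Proposition 2.** *Let $h(z)=c'\big(\pi\{L\le L(z)\}\big)$. Then $\mathbb E\log h(z_{\max})=\beta_K$, and for all $x>0$,*

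$$\mathbb P\Big(\big|\log\mathrm{PPD}-\log R_K-\log h(z_{\max})\big|\ge x\Big)\le3e^{-x}.$$

> **Example.** Let $z$ be the bias of a coin, let $q$ be uniform, and let $\mathcal D^*$ consist of $n$ heads. Then $L=z^n$ and $\Lambda(u)=u^{n+1}$. Put $\lambda=(n+1)/K$. If $\lambda\le1$, then $c(x)=x$ and $\beta_K=0$. If $\lambda\ge1$, then $c(x)=x^{1/\lambda}$ and
> $$\beta_K=\lambda-1-\log\lambda .$$
> For $n+1=10^6$ and $K=10^3$, Theorem 1 gives $992.0\le G_K\le993.1$. Here $\delta\approx6.6$, and the large-$K$ formula $(e^{2\delta}-1)/(2K)$ gives about $250$.

### 2.1 Analysis with exact inference and log-concavity

Eq. (1) is convenient because $V$ is often available in closed form. For log-concave models the error can also be read from $V$. Let $V(\mathcal D+t\mathcal D^*)$ be the log-normalizer when the test likelihood is raised to the power $t$, and let $\pi_t\propto L^tq$. Define

$$\Psi(t)=(1-t)V(\mathcal D)+tV(\mathcal D+\mathcal D^*)-V(\mathcal D+t\mathcal D^*),\qquad \Gamma(\rho)=\sup_{0<t\le1}\frac{\Psi(t)-(1-t)\rho}{t}.$$

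**Theorem 3.** *In any model, $G_K\ge\Gamma(\log K)$. Suppose also that the density $q$ and the function $L$ are log-concave on $\mathbb R^d$, and that*

$$K'=\frac{K-1}{e\,\log K\,\log(e+G_1)}\ge1 .$$

*Then*

$$\Gamma(\log K)\le G_K\le\Gamma(\log K')+\log\log K+3.\tag{5}$$

*Moreover, $\Gamma(\rho)=\mathrm{KL}(\pi_t\|\pi)$ if $\rho=\mathrm{KL}(\pi_t\|q)$ for some $t\in(0,1]$, and $\Gamma(\rho)=0$ if $\rho\ge\mathrm{KL}(\pi\|q)$.*

The proof is in Appendix D. The lower bound and the last sentence are classical (Appendix A). The new part is the upper bound, which fails without log-concavity (Appendix C).

Note that $\delta=-\Psi(2)/2$. The SNR thus depends on adding the test data twice, while a large error depends on adding a fraction of it. Roughly, $K$ samples absorb the fraction $t$ for which $\mathrm{KL}(\pi_t\|q)=\log K$, and the error is the divergence that remains.

## 3 Analysis with approximate inference

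Now let $q_{\mathcal D}$ be arbitrary. Following [1], put $q_{\mathcal D}(z|\mathcal D^*)\propto p(\mathcal D^*|z)q_{\mathcal D}(z)$ and $Z_{\mathcal D}(t\mathcal D^*)=\log\int p(\mathcal D^*|z)^tq_{\mathcal D}(z)\,dz$.

**Theorem 4.** *Theorem 1, Proposition 2 and Theorem 3 hold with $q=q_{\mathcal D}(z)$ and $\pi=q_{\mathcal D}(z|\mathcal D^*)$, and with $V(\mathcal D+t\mathcal D^*)$ replaced by $Z_{\mathcal D}(t\mathcal D^*)$. In particular,*

$$0\ \le\ \max_{s\in\mathcal S_K}\Big\{\mathbb E_s\log p(\mathcal D^*|z)-\mathrm{KL}(s\|q_{\mathcal D})\Big\}-\mathbb E\log R_K\ \le\ 1-\frac1K.\tag{6}$$

Appendices B and D are written in this generality. Without the constraint $s\in\mathcal S_K$, the maximum in eq. (6) equals $\log\mathrm{PPD}$. So a comparison of inference methods by $\mathbb E\log R_K$ is, up to one nat, a comparison of these constrained maxima.

## 4 Learned importance sampling

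Agrawal and Domke reduce the error by sampling from a proposal $r$, which they train on the importance weighted ELBO [6]:

$$\text{IW-ELBO}_M=\mathbb E\log\frac1M\sum_{m=1}^M\frac{p(\mathcal D^*|z_m)q_{\mathcal D}(z_m)}{r(z_m)},\qquad z_m\overset{\text{iid}}\sim r .$$

They justify this objective by the limit $M\to\infty$ and use $M=16$. Our results apply at every $M\ge2$. Take $q=r$ and $\pi=q_{\mathcal D}(z|\mathcal D^*)$, assumed to have the same null sets, and let $L$ be the importance weight. Then $G_M=\log\mathrm{PPD}-\text{IW-ELBO}_M$.

**Corollary 5.** *Let $r_M$ be the law of one of $z_1,\dots,z_M$, chosen with probability proportional to its weight. Then*

$$\beta_M\le\mathrm{KL}(r_M\|\pi)\le G_M\le\beta_M+\min\{1-1/M,\ 25\,\tau_M\}.$$

The middle inequality is known [7, 3]. Domke and Sheldon [3, Theorem 2] identified its slack as a conditional KL divergence, and Corollary 5 shows that this slack is always below one nat. Suppose $r$ maximizes the IW-ELBO over some family. Then $\mathrm{KL}(r_M\|\pi)$ is within one nat of the best value reachable by any proposal in that family with any selection rule.

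Theorem 1 also yields the known large-sample limit.

**Corollary 6.** *If $G_M<\infty$ for some $M$, then $MG_M\to\mathbb V_q[L]/(2\,\mathrm{PPD}^2)\in[0,\infty]$.*

When the variance is finite, this hypothesis is clearly necessary. By comparison, [3, Theorem 3] assumes a moment of order above two and an inverse moment; see also [8]. Both corollaries are proved in Appendix E.

## 5 Linear regression

We revisit the model of [1, Theorem 6] with a flat prior. The design $X$ has full column rank $d$, and the noise variance is $\sigma^2$. The test data are $m$ copies of the training data with responses shifted by $\Delta$. Put

$$\nu=\sigma^{-2}\Delta^\top X(X^\top X)^{-1}X^\top\Delta,\qquad I(y)=y-1-\log y .$$

**Corollary 7.** *Theorem 3 applies to this model. For $\rho>0$, let $v\in(0,1)$ solve $\frac d2I(v)+\frac\nu2(1-v)^2=\rho$, and put $y=\max\{1,(1+m)v\}$. Then*

$$\Gamma(\rho)=\frac d2I(y)+\frac{\nu\,(y-1)^2}{2(1+m)}.$$

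*If $d\to\infty$ with $m$ and $\nu/d$ fixed, and $(\log K)/d$ tends to a positive constant, then $G_K=\Gamma(\log K)+O(\log d)$.*

The proof is in Appendix F. With no mismatch and $\rho=\log K$, we have $v=e^{v-1}K^{-2/d}$, so

$$G_K\ge\frac d2\,I\Big(\max\Big\{1,\ \frac{1+m}{e\,K^{2/d}}\Big\}\Big).$$

For fixed $K$, the error therefore grows at least *linearly* in the relative test size $m$, although $\delta$ grows only logarithmically in $m$ [1]. Additional samples enter this bound only through $K^{2/d}$.

## 6 Discussion

**Conclusions.** The mean evaluation error is a selection divergence $\beta_K$ plus a remainder below one nat. The SNR bounds the remainder. Large errors come from $\beta_K$, which has an explicit one-dimensional formula.

**Limitations.** Like $\delta$, the quantities $\beta_K$ and $\tau_K$ depend on the updated posterior, so they are not diagnostics that can be computed from the samples. The samples must be independent. The constants 25 and 288 are not optimized. We report no experiments.

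**Related Works.** The closest results are the SNR identity of [1], the decomposition of [3], and the sample-size bounds of [4, 5]. Appendix A discusses these and the sources of our tools.

## References

[1] A. Agrawal and J. Domke. Understanding and mitigating difficulties in posterior predictive evaluation. arXiv:2405.19747, 2024.

[2] C. Maddison et al. Filtering variational objectives. NeurIPS, 2017.

[3] J. Domke and D. Sheldon. Importance weighting and variational inference. NeurIPS, 2018.

[4] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.

[5] A. Block and A. Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.

[6] Y. Burda, R. Grosse and R. Salakhutdinov. Importance weighted autoencoders. ICLR, 2016.

[7] C. Cremer, Q. Morris and D. Duvenaud. Reinterpreting importance-weighted autoencoders. ICLR Workshop, 2017.

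[8] K. Daudel, J. Benton, Y. Shi and A. Doucet. Alpha-divergence variational inference meets importance weighted auto-encoders: methodology and asymptotics. JMLR, 2023.

[9] J. Beh, E. Flayac, J. Morio and F. Simatos. Consistency considerations for rare-event importance sampling. arXiv:2611.10094, 2026.

[10] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B, 1981.

[11] A. Suárez, R. Silbey and I. Oppenheim. Phase transition in the Jarzynski estimator of free energy differences. arXiv:1108.5783, 2011.

[12] W. Hoeffding. Asymptotically optimal tests for multinomial distributions. Ann. Math. Statist., 1965.

[13] A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. COLT, 2023.

[14] C. Mayrink Verdun, A. Oesterling, H. Lakkaraju and F. Calmon. Soft best-of-$n$ sampling for model alignment. arXiv:2505.03156, 2025.

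[15] A. Beirami et al. Theoretical guarantees on the best-of-$n$ alignment policy. arXiv:2401.01879, 2024.

[16] K. Border. Implementation of reduced form auctions: a geometric approach. Econometrica, 1991.

[17] S. Hart and P. Reny. Implementation of reduced form mechanisms: a simple approach and a new characterization. Econ. Theory Bull., 2015.

[18] A. Kleiner, B. Moldovanu and P. Strack. Extreme points and majorization: economic applications. Econometrica, 2021.

[19] R. Myerson. Optimal auction design. Math. Oper. Res., 1981.

[20] N. Merhav and I. Sason. An integral representation of the logarithmic function with applications in information theory. Entropy, 2020.

[21] X.-L. Meng. Posterior predictive $p$-values. Ann. Statist., 1994.

[22] G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. Ann. Probab., 2018.

[23] S. Brazitikos and G. Chasapis. Sharp estimates for the Cramér transform of log-concave measures and geometric applications. Preprint, 2025.

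[24] V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist., 1965.

[25] M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

[26] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged), 1973.

## A Related Works

Maddison et al. [2] and Domke and Sheldon [3] find the limit of $KG_K$ for a fixed model. Daudel et al. [8] extend this. They also treat high-dimensional limits with exactly or approximately log-normal weights and $K$ subexponential in the dimension. Our bounds involve no limit and no assumption on the law of the weights. The lower bound $\beta_K\le G_K$ already follows from the resampling inequality of [7, 3]. The main new content of Theorem 1 is the matching upper bounds.

Chatterjee and Diaconis [4] show that about $e^{\mathrm{KL}(\pi\|q)}$ samples are necessary and sufficient when the log-weight is concentrated. Beh et al. [9] give a necessary and sufficient condition for consistency in rare-event problems. Block and Shetty [5] characterize the sample complexity of $(1\pm\varepsilon)$-accurate estimation by a truncated moment called integrated coverage, which plays a role similar to our $\tau_K$. Their lower bounds cover all estimators on a hard family of targets. Ours concern one estimator, but hold for each individual model and at every error level.

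The function $\Gamma$ is Hoeffding's testing exponent [12]. It is also the form taken by the limiting free energy of the random energy model [10], where the fractional-moment bound $G_K\ge\Gamma(\log K)$ is standard. Suárez et al. [11] apply that model to the bias of free-energy estimates. Theorem 3 is a finite-sample version for log-concave models. Its proof uses a concave quantile transform, as in [22], to reverse a Chernoff bound. Related reversals appear in [23].

Selecting one of $K$ samples to imitate a target is studied in [13, 14]. The constant $1-1/K$ also occurs in the best-of-$K$ divergence $\log K-(1-1/K)$; see [15].

The constraint defining $\mathcal S_K$ is Border's condition from auction theory [16]. Its connection to the convex order is developed in [17, 18], and Lemma 10 is an instance of it. Passing to a concave majorant is Myerson's ironing [19]. The integral formula for the logarithm is used as in [20], and the factor 2 in Lemma 12 comes from the argument of [21].

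## B Proof for Theorem 1 and Proposition 2

**Definition 8.** Let $q$ be any probability measure, and let $L>0$ have finite mean under $q$. Put

$$W=L/\mathbb E_qL,\qquad d\pi=W\,dq,\qquad \overline W=\frac1K\sum_kW(z_k).$$

Then $G_K=-\mathbb E\log\overline W$ and $e^{2\delta}=\mathbb E_qW^2$. Let $F$ and $w$ be the distribution function and quantile function of $W$ under $q$. Put $\Lambda(u)=\int_0^uw$, which is a convex increasing bijection of $[0,1]$. Let $c$ be the least concave majorant of $x\mapsto\Lambda^{-1}(x)^K$, and define

$$S=c\circ\Lambda,\qquad \eta=c'\circ\Lambda,\qquad h(z)=\eta(F(W(z))),\qquad ds^*=h\,d\pi .$$

Since $\Lambda(F(x))=\pi(W\le x)$, this is the $h$ of Proposition 2. It is a nonincreasing function of $L$.

We use the standard properties of the least concave majorant of a continuous function. It is continuous, it agrees with the function at both endpoints, and it is affine on each interval where it exceeds the function. Here $c\le1=c(1)$, so $c$ is also nondecreasing.

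**Lemma 9.** *(a) $h>0$ almost surely, and $s^*$ is a probability measure. The quantile function of $hW$ under $q$ has integral $S(u)\ge u^K$ over $[0,u]$.*

*(b) The law of $h(z_{\max})$ equals the law of $h$ under $s^*$.*

*Proof.* Call $u$ a contact point if $S(u)=u^K$. Both 0 and 1 are contact points, and $\eta$ is locally constant away from the closed set of contact points. A change of variables gives $S(u)=\int_0^u\eta w$.

By randomizing within the atoms of $W$, couple $z\sim q$ with a uniform variable $\zeta$ so that $W(z)=w(\zeta)$. If $x$ is an atom, then $\Lambda$ is affine on $[F(x-),F(x)]$. On this interval $S(u)-u^K$ is nonnegative and strictly concave, so it is positive in the interior. Thus $\eta$ is constant on $(F(x-),F(x)]$. It follows that $h(z)=\eta(\zeta)$ almost surely.

(a) We first show that $S$ is convex. Let $l$ be its chord over $[u_0,u_1]$. Then $u^K\le l$ at both endpoints, and hence on the whole interval. So $S\le l$ at every contact point of the interval. Any other point lies in a subinterval that has no interior contact point and whose endpoints are contact points, $u_0$ or $u_1$. On that subinterval $S$ is a nondecreasing affine function of $\Lambda$, so it is convex. Hence $S\le l$ there too.

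Therefore $\eta w=S'$ is almost everywhere equal to a nondecreasing function, which is the quantile function of $hW$. It is positive because $S'(u)\ge S(u)/u>0$. Its integral is $S(1)=1$.

(b) For $y\ge0$, the set $\{\eta>y\}$ is an initial interval. Let $u_y$ be its right endpoint, with $u_y=0$ if it is empty. Either $u_y\in\{0,1\}$ or $\eta$ is not constant near $u_y$. In both cases $u_y$ is a contact point. Since $h(z_{\max})=\min_kh(z_k)$,

$$s^*(h>y)=S(u_y)=u_y^K=\mathbb P\big(h(z_{\max})>y\big).\qquad\square$$

We use Strassen's theorem [24] in the following form; see [25, Section 3.A]. *Let $X$ and $Y$ be integrable real random variables. Suppose their quantile functions satisfy $\int_0^uF_X^{-1}\ge\int_0^uF_Y^{-1}$ for all $u$, with equality at $u=1$. Then there is a coupling with $\mathbb E[Y|X]=X$.*

**Lemma 10.** *There are i.i.d. pairs $(z_k,U_k)$ with $z_k\sim q$, with $U_k$ uniform on $[0,1]$, and with*

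$$\mathbb E[KU_k^{K-1}\,|\,z_k]=h(z_k)W(z_k).\tag{7}$$

*Let $J=\arg\max_kU_k$. Then $z_J\sim s^*$, so $s^*\in\mathcal S_K$. Also $h(z_J)=h(z_{\max})$ almost surely.*

*Proof.* By Lemma 9(a), Strassen's theorem applies to $X=hW$ and $Y=KU^{K-1}$. Draw $z$, then draw $Y$ from its conditional law given $X=h(z)W(z)$, and solve for $U$. This gives eq. (7). For any $A$,

$$\mathbb P(z_J\in A)=K\,\mathbb E[1_A(z_1)U_1^{K-1}]=\mathbb E_q[1_AhW]=s^*(A).$$

Finally, $h(z_J)\ge h(z_{\max})$, and the two have the same law by Lemma 9(b). So they are equal almost surely. $\square$

**Lemma 11.** *The three expressions in eq. (4) all equal $\mathrm{KL}(s^*\|\pi)=\mathbb E\log h(z_{\max})$.*

*Proof.* We have $\mathrm{KL}(s^*\|\pi)=\mathbb E_{s^*}\log h=\int_0^1w\,\eta\log\eta=\int_0^1c'\log c'$. By Lemma 9(b), this is also $\mathbb E\log h(z_{\max})$.

Let $s\in\mathcal S_K$, and let $f$ be bounded and nonincreasing. Since $s(L\le x)\ge q(L\le x)^K$ for all $x$, we have $\mathbb E_sf(L)\ge\mathbb Ef(L(z_{\max}))$. The Donsker–Varadhan inequality gives

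$$\mathrm{KL}(s\|\pi)\ge\mathbb E_sf(L)-\log\mathbb E_\pi e^{f(L)}\ge\mathbb Ef(L(z_{\max}))-\log\mathbb E_\pi e^{f(L)}.$$

So the supremum is at most the infimum, which is at most $\mathrm{KL}(s^*\|\pi)$.

Now let $f_n(L)$ be $\log h$ clipped to $[-n,n]$. Then $\mathbb E_\pi e^{f_n}\to1$, by domination by $1+h$. Also $\mathbb Ef_n(L(z_{\max}))=\mathbb E_{s^*}f_n\to\mathrm{KL}(s^*\|\pi)$, because the negative part of $\log h$ is $s^*$-integrable. So the supremum is at least $\mathrm{KL}(s^*\|\pi)$. $\square$

**Lemma 12.** *Let $Q=h(z_{\max})\overline W$. Then $\mathbb EQ\le1$ and $\mathbb E\log Q\ge-(1-1/K)$. For all $\varepsilon>0$, $\mathbb P(Q\le\varepsilon)\le2\varepsilon$.*

*Proof.* We have $Q\le\frac1K\sum_kh(z_k)W(z_k)$, and the right side has mean 1.

By Lemma 10, $U_J^{K-1}\le\sum_kU_k^{K-1}1\{h(z_k)=h(z_{\max})\}$ almost surely. Conditioning on the samples and using eq. (7),

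$$\mathbb E[U_J^{K-1}\,|\,z_{1:K}]\le\frac1K\sum_kh(z_k)W(z_k)\,1\{h(z_k)=h(z_{\max})\}\le Q.\tag{8}$$

The variable $U_J^K$ is uniform. By conditional Jensen, $\mathbb E\log Q\ge(K-1)\,\mathbb E\log U_J=-(K-1)/K$.

Let $A=\{Q\le\varepsilon\}$. This event depends only on the samples, so eq. (8) gives

$$\varepsilon\,\mathbb P(A)\ge\mathbb E[U_J^{K-1}1_A]\ge\mathbb E[U_J^K1_A]\ge\mathbb P(A)^2/2.\qquad\square$$

For the bounds involving $\tau=\tau_K$, put

$$X_k=\frac{W(z_k)-1}K,\qquad\varphi(y)=y-\log(1+y),\qquad \xi=\xi(\theta)=\mathbb Ee^{-\theta X_1}\ge1 .$$

Then $X_k\ge-1/K$, $\mathbb EX_k=0$, $\tau=K\,\mathbb E\varphi(X_1)$ and $G_K=\mathbb E\varphi(\sum_kX_k)$. For $y>-1$,

$$\varphi(y)=\int_0^\infty e^{-\theta}\big(e^{-\theta y}-1+\theta y\big)\frac{d\theta}\theta .$$

The integrand is nonnegative, so Tonelli's theorem and Bernoulli's inequality give

$$G_K=\tau+\int_0^\infty\omega(\theta)\frac{d\theta}\theta,\qquad \omega(\theta)=e^{-\theta}\big(\xi^K-1-K(\xi-1)\big)\ge0.\tag{9}$$

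**Lemma 13.** *(a) $\omega(\theta)\le2\theta^2\tau^2$ for $0<\theta\le2$.*

*(b) $\omega(\theta)\le144\,\tau^2$ for all $\theta>0$.*

*(c) $\int_{\theta_0}^\infty\omega(\theta)\,d\theta/\theta\le\beta_K+2e/\theta_0$ for all $\theta_0>0$.*

*Proof.* (a) Note that $e^{-\theta/K}\xi=\mathbb Ee^{-\theta W/K}\le1$. Taylor's theorem gives

$$\omega\le e^{-\theta}\tbinom K2(\xi-1)^2\xi^{K-2}\le\tfrac12\big(Ke^{-\theta/K}(\xi-1)\big)^2 .$$

It therefore suffices to show that $e^{-\theta/K}(e^{-\theta y}-1+\theta y)\le2\theta\varphi(y)$ for $y\ge-1/K$.

For $y\le0$, the left side is at most $\theta^2y^2/2\le\theta y^2$, and $\varphi(y)\ge y^2/2$. For $y\ge0$, drop the factor $e^{-\theta/K}$ and compare derivatives:

$$\theta(1-e^{-\theta y})\le\theta(1-e^{-2y})\le\frac{2\theta y}{1+y}.$$

The last step is the inequality $e^{-2y}\ge(1-y)/(1+y)$.

(b) We split the samples into two halves. Let $n_1=\lfloor K/2\rfloor$ and $n_2=\lceil K/2\rceil$. For an integer $n\ge1$, convexity of $j\mapsto\xi^j$ gives

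$$\xi^n-1-n(\xi-1)=(\xi-1)\sum_{j=0}^{n-1}(\xi^j-1)\le\frac n2(\xi-1)(\xi^{n-1}-1)\le\frac12(\xi^n-1)(\xi^{n-1}-1).$$

For $n\in\{n_1,n_2\}$, this is at most $\frac12(\xi^{n_1}-1)(\xi^{n_2}-1)$. Since

$$\xi^K-1=(\xi^{n_1}-1)(\xi^{n_2}-1)+(\xi^{n_1}-1)+(\xi^{n_2}-1),$$

we obtain

$$\omega\le2E_{n_1}E_{n_2},\qquad E_n=e^{-\theta n/K}(\xi^n-1).\tag{10}$$

Fix $n\in\{n_1,n_2\}$, and put $\alpha=n/K\in[\frac13,\frac23]$. For $j\le n$, let $Y_j=X_1+\dots+X_j\ge-\alpha$. Then

$$E_n=\mathbb E\psi(Y_n),\qquad\psi(y)=e^{-\theta\alpha}(e^{-\theta y}-1+\theta y).$$

The ratio $\psi(y)/y^2=e^{-\theta\alpha}\theta^2\int_0^1(1-v)e^{-\theta vy}dv$ decreases in $y$, and $\psi(-\alpha)\le1$. So $\psi(y)\le y^2/\alpha^2$ for $y\ge-\alpha$. For $y\ge0$, we also have $\psi(y)\le\theta e^{-\theta\alpha}y\le y/(e\alpha)$.

Define $H$ by $H(0)=0$ and $H'(y)=\min\{y,\alpha/2\}$. Then $2H(y)/\alpha^2$ equals $y^2/\alpha^2$ for $y\le\alpha/2$. For $y\ge\alpha/2$, it equals $y/\alpha-1/4\ge y/(2\alpha)$. Hence $\psi\le2H/\alpha^2$ on $[-\alpha,\infty)$.

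For $y\ge-\alpha$ and $v\ge0$,

$$0\le H'(y+v)-H'(y)\le\min\{v,3\alpha/2\}\le\min\{v,1\}\le2\varphi'(v).$$

For $-1<v\le0$, we have $|H'(y+v)-H'(y)|\le|v|\le2|\varphi'(v)|$. Integrating gives

$$H(y+v)\le H(y)+H'(y)v+2\varphi(v).$$

Apply this with $y=Y_{j-1}$ and $v=X_j$, take expectations, and sum over $j$. The linear terms vanish by independence, so $\mathbb EH(Y_n)\le2\alpha\tau$. Thus $E_n\le4\tau/\alpha$. Since $n_1n_2/K^2\ge2/9$, eq. (10) gives $\omega\le144\tau^2$.

(c) Let $\mathcal E$ be an independent standard exponential variable. Then $\omega(\theta)\le\mathbb Ee^{-\theta\overline W}=\mathbb P(\mathcal E/\overline W>\theta)$. Since $1/\overline W=h(z_{\max})/Q$,

$$\int_{\theta_0}^\infty\omega\,\frac{d\theta}\theta\le\mathbb E\Big(\log\frac{\mathcal E}{\theta_0\overline W}\Big)_+\le\mathbb E\big(\log h(z_{\max})-1\big)_++\mathbb E\Big(-\log Q-\log\frac{\theta_0}{e\mathcal E}\Big)_+ .$$

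We have $(\log h-1)_+\le\log h-1+1/h$ and $\mathbb E_{s^*}[1/h]=1$. By Lemmas 9 and 11, the first term is at most $\beta_K$. Lemma 12 gives $\mathbb E(-\log Q-y)_+\le2e^{-y}$ for every real $y$. Conditioning on $\mathcal E$ bounds the second term by $2e/\theta_0$. $\square$

**Theorem 14 (Theorem 1 and Proposition 2, restated).** *Eqs. (2)–(4) and Proposition 2 hold in the setting of Definition 8.*

*Proof sketch.* The error of a run is $\log h(z_{\max})-\log Q$. The first term has mean $\beta_K$, and the second is of constant size. When $\tau$ is small, we split the integral in eq. (9) into the three ranges covered by Lemma 13.

*Proof.* Lemmas 10 and 11 give eq. (4) and show that a selection rule attains the minimum. By Lemma 12 and Jensen's inequality, $-(1-1/K)\le\mathbb E\log Q\le0$. Taking means in $-\log\overline W=\log h(z_{\max})-\log Q$ gives

$$\beta_K\le G_K\le\beta_K+1-1/K.\tag{11}$$

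This includes the case $\beta_K=\infty$. Lemma 12 also gives $\mathbb P(Q\ge e^x)\le e^{-x}$ and $\mathbb P(Q\le e^{-x})\le2e^{-x}$, which proves Proposition 2.

Eq. (9) gives $G_K\ge\tau$. If $\tau=0$, then $W=1$ and $G_K=\beta_K=0$. If $0<\tau\le1/7$, put $\theta_0=2/(7\tau)^2\ge2$. Apply Lemma 13 on $(0,2]$, $[2,\theta_0]$ and $[\theta_0,\infty)$. Since $4+49e<138$,

$$G_K\le\beta_K+\tau+138\,\tau^2+288\,\tau^2\log\frac1{7\tau}.\tag{12}$$

Because $138<288\log7$, this gives the third upper bound in eq. (2) for $\tau\le1/7$. For $\tau\ge1/7$, we have $288\tau^2\ge1$ and $\log_+(1/\tau)\ge(1-\tau)_+$. So $\tau+288\tau^2\log_+(1/\tau)\ge1$, and eq. (11) applies.

For $\tau\le1/25$, eq. (12) gives $G_K-\beta_K\le\big(1+\frac{138}{25}+\frac{288}{7e}\big)\tau\le25\tau$. For $\tau\ge1/25$, the same bound follows from eq. (11).

Finally, $\varphi(y)\le y^2/(2(1-1/K))$ for $y\ge-1/K$. Hence $\tau\le\mathbb V_q[W]/(2(K-1))$, which is eq. (3). $\square$

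Taking complements, every $s\in\mathcal S_K$ satisfies $s(A)\le1-(1-q(A))^K\le Kq(A)$. Therefore

$$\mathrm{KL}(s\|q)\le\log K\qquad\text{for all }s\in\mathcal S_K.\tag{13}$$

For such $s$ we may thus write $\mathrm{KL}(s\|\pi)=\log\mathrm{PPD}-\mathbb E_s\log L+\mathrm{KL}(s\|q)$. This turns eq. (11) into eq. (6).

## C Sharpness

**The constant $1-1/K$.** In the coin example with $n+1\ge K$, we have $h(z)=\frac K{n+1}z^{K-n-1}$. So

$$Q=z_{\max}^{K-1}\sum_k(z_k/z_{\max})^n.$$

Given $z_{\max}$, the other ratios are uniform, so the sum has mean $1+\frac{K-1}{n+1}$. By Jensen's inequality,

$$G_K-\beta_K=-\mathbb E\log Q\ge1-\frac1K-\frac{K-1}{n+1}.$$

Now let $n\to\infty$.

**The second-order term.** Let $K=2$. Let $W=\varepsilon$ with probability $\varepsilon$, and $W=1+\varepsilon$ otherwise. Then $\Lambda$ linearly interpolates $u^2$ at $0,\varepsilon,1$. So $\Lambda(u)\ge u^2$, which gives $c(x)=x$ and $\beta_2=0$. Direct expansion gives

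$$\tau_2=(2\log2-1)\varepsilon+O(\varepsilon^2),\qquad G_2=\tau_2+\varepsilon^2\log(1/\varepsilon)+O(\varepsilon^2).$$

**Log-concavity in Theorem 3.** Let $q(A)=K^{-2}$. Let $W$ be constant on $A$ and equal to $e^{-K}$ elsewhere. All samples miss $A$ with probability at least $1-1/K$, so

$$G_K=\mathbb E\varphi(\overline W-1)\ge(1-1/K)(K-1).$$

Also $G_1\le K$. Take $s=\frac23q+\frac13q(\cdot|A)$. By convexity, $\mathrm{KL}(s\|q)\le\frac23\log K\le\log K'$ for large $K$, and $\mathrm{KL}(s\|\pi)\le\frac23K+o(1)$. By eq. (14) below, $\Gamma(\log K')\le\frac23K+o(1)$. So the upper bound in eq. (5) fails for large $K$.

## D Proof for Theorem 3

We remain in the setting of Definition 8, where $\Psi(t)=-\log\mathbb E_qW^t$. If $s$ has finite divergence from both $q$ and $\pi$, then

$$t\,\mathrm{KL}(s\|\pi)+(1-t)\,\mathrm{KL}(s\|q)=\Psi(t)+\mathrm{KL}(s\|\pi_t).$$

It follows that

$$\mathrm{KL}(s\|q)\le\rho\quad\Longrightarrow\quad\Gamma(\rho)\le\mathrm{KL}(s\|\pi).\tag{14}$$

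The same identity gives equality when $s=\pi_t$ and $\rho=\mathrm{KL}(\pi_t\|q)$. Since $\Gamma\ge\Psi(1)=0$, taking $s=\pi$ shows that $\Gamma(\rho)=0$ for $\rho\ge\mathrm{KL}(\pi\|q)$. Eqs. (13) and (14) give $G_K\ge\beta_K\ge\Gamma(\log K)$.

It remains to prove the upper bound. Recall that $I(y)=y-1-\log y$.

**Lemma 15.** *Let $q$ and $L$ be log-concave, and let $a>1$. There is a set $A$ with $q(A)\ge e^{-a}$ and*

$$\mathrm{KL}\big(q(\cdot|A)\,\|\,\pi\big)\le\Gamma(I(a))+1+\log a.$$

*Proof.* Prékopa's theorem [26] says that marginals of log-concave functions are log-concave. Applied to $q(z)1\{\log W(z)\ge x\}$, it shows that $\bar F(x)=q(\log W\ge x)$ is log-concave.

For $y>0$, put $g(y)=\sup\{x:\bar F(x)\ge e^{-y}\}$. By left-continuity, $g(y)\ge x$ if and only if $\bar F(x)\ge e^{-y}$. Hence $g$ is finite, nondecreasing and concave. Also $g(\mathcal E)$ has the law of $\log W$ when $\mathcal E$ is standard exponential.

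Let $b$ maximize $g-I$ over $[1,a]$. We choose a supergradient $\gamma$ of $g$ at $b$ and a number $t\in(0,1]$ as follows.

- If $b<a$, optimality shows that $\gamma=1-1/b$ is a supergradient. (For $b=1$, this also uses that $g$ is nondecreasing.) Take $t=1$.
- If $b=a$, the left derivative $\gamma$ is at least $1-1/a$. Take $t=(1-1/a)/\gamma$.

In both cases $t\gamma=1-1/b$ and $(1-t)I(b)=(1-t)I(a)$. From $g(y)\le g(b)+\gamma(y-b)$ we get

$$-\Psi(t)=\log\mathbb Ee^{tg(\mathcal E)}\le tg(b)-t\gamma b-\log(1-t\gamma)=tg(b)-I(b).$$

Rearranging,

$$I(b)-g(b)\le\frac{\Psi(t)-(1-t)I(a)}t\le\Gamma(I(a)).$$

Take $A=\{\log W\ge g(b)\}$. Then $q(A)\ge e^{-b}\ge e^{-a}$, and

$$\mathrm{KL}\big(q(\cdot|A)\|\pi\big)=-\log q(A)-\mathbb E_q[\log W|A]\le b-g(b)=I(b)-g(b)+1+\log b.$$

Since $b\le a$, the claim follows. $\square$

*Proof of the upper bound in eq. (5).* Let $a=\log\frac{K-1}{\log(e+G_1)}$. The condition $K'\ge1$ forces $K\ge3$ and $1<a\le\log K$. It follows that $I(a)\ge\log K'$.

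Take $A$ from Lemma 15. Select the first of $z_1,\dots,z_{K-1}$ that lies in $A$, or select $z_K$ if there is none. The selected sample has law $(1-\varepsilon)q(\cdot|A)+\varepsilon q$, where

$$\varepsilon\le\exp\big(-(K-1)e^{-a}\big)=\frac1{e+G_1}.$$

Since KL is convex and $\Gamma$ is nonincreasing,

$$\beta_K\le\Gamma(I(a))+1+\log a+\varepsilon G_1\le\Gamma(\log K')+\log\log K+2.$$

Eq. (11) completes the proof. Together with Appendix B, this also proves Theorem 4. $\square$

## E Proof for Corollaries 5 and 6

We write $K$ for $M$.

*Proof of Corollary 5.* Resampling is a selection rule, which gives the first inequality. The last inequality is Theorem 14. For the middle one, note that $\frac{dr_K}{d\pi}(z)=\mathbb E[1/\overline W\,|\,z_1=z]$. Jensen's inequality for $x\log x$ and symmetry give

$$\mathrm{KL}(r_K\|\pi)\le\mathbb E\Big[\frac{W(z_1)}{\overline W}\log\frac1{\overline W}\Big]=G_K.\qquad\square$$

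*Proof of Corollary 6.* We have $K\tau_K=\mathbb E[K^2\varphi((W-1)/K)]$. By Fatou's lemma, $\liminf KG_K\ge\mathbb V_q[W]/2$. This settles the case of infinite variance. For finite variance, eqs. (2) and (3) show that it suffices to prove $\beta_K=o(1/K)$.

Put $\mu_K=\mathbb E_q\min\{W,K/4\}$. Then

$$1-\mu_K\le\frac4K\,\mathbb E_q\big[W^21\{W>K/4\}\big]=o(1/K).$$

Consider the rule that accepts $z_K$ with probability $\min\{4W(z_K)/K,1\}$, and otherwise applies the optimal rule to the first $K-1$ samples. The acceptance probability is $4\mu_K/K$, which lies in $[2/K,4/K]$ for large $K$. An accepted sample has density at most $1/\mu_K$ with respect to $\pi$. By convexity,

$$\beta_K\le\frac4K\log\frac1{\mu_K}+\Big(1-\frac2K\Big)\beta_{K-1}.$$

Hence $K(K-1)\beta_K\le(K-1)(K-2)\beta_{K-1}+o(1)$. These terms are eventually finite, because $\beta_K\le G_K$ and $G_K$ is nonincreasing in $K$ [6]. Summing gives $K^2\beta_K=o(K)$. $\square$

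## F Proof for Corollary 7

After an affine change of variables, $q=\mathcal N(0,I_d)$ and $L(z)\propto\exp(-\frac m2\|z-\mu\|^2)$ with $\|\mu\|^2=\nu$. Both are log-concave. With $v=1/(1+tm)$, we have $\pi_t=\mathcal N((1-v)\mu,vI_d)$. Writing $y=(1+m)v$, the Gaussian KL formula gives

$$\mathrm{KL}(\pi_t\|q)=\frac d2I(v)+\frac\nu2(1-v)^2,\qquad \mathrm{KL}(\pi_t\|\pi)=\frac d2I(y)+\frac{\nu(y-1)^2}{2(1+m)}.$$

The first expression decreases strictly from $\infty$ to $0$ as $v$ runs over $(0,1]$. So the equation in the corollary has a unique solution. If that solution is at least $1/(1+m)$, it corresponds to some $t\in(0,1]$. Otherwise $\rho>\mathrm{KL}(\pi\|q)$. In both cases the last sentence of Theorem 3 gives the formula for $\Gamma$.

In the stated limit $G_1=O(d)$, so $\log K-\log K'=O(\log d)$. Also $\Gamma(\rho)=d\,\Gamma_1(\rho/d)$ for a fixed finite function $\Gamma_1$. This function is convex, being a supremum of affine functions, so it is locally Lipschitz on $(0,\infty)$. The two sides of eq. (5) therefore differ by $O(\log d)$. $\square$
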